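# One Reward Function Is Enough: Last Switch Dependent Bandits with Identical Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Known hardness proofs for Last Switch Dependent (LSD) bandits give different arms different reward functions. We ask what happens when all arms share one. If there is no progressive satiation, or if recovery is concave, we give a formula for the optimal average reward, an explicit optimal schedule, and a polynomial-time learner with regret of order $\sqrt T$. Outside these two cases the symmetry does not help. Planning for identical arms is PSPACE-complete, and efficient learning is impossible unless NP = RP, even when the common function is nondecreasing, is given as a table, and has a single satiation step. The same hardness holds without satiation as soon as one arm differs from the others.

## 1 INTRODUCTION

In the LSD model of Laforgue et al. (2022), the reward of an arm depends on how long it has rested, or on how long it has been played without interruption. The first dependence describes recovery and seasonality, and the second describes satiation. Those authors prove that finding the best cyclic policy is NP-hard, even when the reward functions are multiples of one another. Their reduction stores the input in the multipliers.

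Now suppose that the items are interchangeable, like comparable playlists of which a listener tires in the same way. There is no best arm to identify, and no conflict between the preferred periods of different arms. It seems that one should simply let the arms take turns. Is an LSD bandit with identical arms easy?

We show that the answer depends sharply on satiation. If the reward takes one value on the negative states, the problem has a closed-form solution, whatever the seasonal pattern. If it takes two values, the problem is PSPACE-complete.

**Technical contributions.** For general restless bandits, arms can be made identical by merging their state spaces and starting them in different states. This is impossible here, since an LSD arm forgets its state at every switch. Our reduction makes the schedule itself store information. We design a reward function under which good schedules split the arms into two alternating teams. The lengths of the rests then behave like registers, of which only the sum is constrained. We show that such registers can simulate a Turing machine, although nothing prescribes their initial contents or tells them apart. For the positive results, we match a fluid upper bound with balanced rotations and juggling patterns.

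**Related works.** Rewards that depend on the time since the last pull were studied by Kleinberg and Immorlica (2018) and Pike-Burke and Grünewälder (2019). Foussoul et al. (2023) give a constant-factor approximation for monotone LSD bandits. Our upper bound is a symmetric form of the relaxations used in this literature.

The hardness results of Basu et al. (2019), Cella and Cesa-Bianchi (2020) and Laforgue et al. (2022) come from pinwheel or maintenance scheduling. Pinwheel scheduling is now known to be NP-hard (Kleinberg and Mishra, 2026), strongly NP-complete at density one (Kobayashi et al., 2026), and PSPACE-complete with binary deadlines (Fotakis et al., 2026). These problems are trivial when all tasks coincide. General restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), but there the transitions are part of the input. We know of no earlier hardness result for LSD or delay-dependent bandits with a bounded number of distinct reward functions.

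We borrow two classical ideas. Schedules of interchangeable objects with prescribed return times are juggling patterns, and the pattern of Section 3 is an elementary case of results of Hall (1952) and Buhler et al. (1994). The fact that a deterministic machine may safely be run in both directions goes back to Lewis and Papadimitriou (1982). Our register game is also close in spirit to subset sum reconfiguration (Cardinal et al., 2020).

## 2 LSD BANDITS WITH IDENTICAL ARMS

One of $K\ge2$ arms is pulled at each step. An arm is in state $\tau>0$ if it has rested for the last $\tau$ steps, and in state $\tau<0$ if it has been pulled for the last $|\tau|$ steps. Pulling arm $i$ in state $\tau$ gives a reward in $[0,1]$ with mean $\mu_i(\tau)$, where $\mu_i(-1)\ge\mu_i(-2)\ge\cdots$.

**Definition 1.** An LSD bandit has *identical arms* if $\mu_1=\dots=\mu_K=\mu$. It has *memory* $m$ if its reward functions are constant on $\{\tau\ge m\}$ and on $\{\tau\le-m\}$.

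An instance is given by $K$, in unary, and the table of the $2m$ rational values of each reward function.

A *run* is a maximal sequence of consecutive pulls of one arm. Its *rest* is the interval until the next run of that arm, and we use the same word for the length of this interval. Let
$$F(\lambda)=\sum_{j=1}^{\lambda-1}\mu(-j),$$
extended to real $\lambda\ge1$ by linear interpolation. This function is concave. Consider a cyclic policy of period $T$ that uses $k\ge2$ arms, with run lengths $\lambda_i$ and rests $u_i$. Over one period,
$$\text{total reward}=\sum_i\big(F(\lambda_i)+\mu(u_i)\big),\qquad \sum_i\lambda_i=T,\qquad\sum_iu_i=(k-1)T. \tag{1}$$

Let $g$ be the best average reward of a cyclic policy. It is the maximum mean of a cycle in the finite graph of states truncated at $\pm m$. Let $\mathrm{OPT}_T$ be the best total reward over $T$ steps.

Lemma 2 of Laforgue et al. (2022) states that every block of actions can be replaced by one of the same length which, from any state, earns at most $K+2$ less than the original earns from any other state. Apply it to an optimal block of length $T$, and to the best $T$ consecutive steps of an optimal cycle. This gives
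$$|\mathrm{OPT}_T-gT|\le K+2. \tag{2}$$

**Example 1.** Let $K=3$, $\mu(1)=1/2$, $\mu(3)=1$, and $\mu=0$ elsewhere. Repeating $[1,2,3]$ earns nothing in the long run. Repeating $[1,2,1,3]$ earns $3/4$ per step, which is optimal by Theorem 3 below. Identical arms may therefore need different roles.

### 2.1 Hardness Results

Proofs not given here are in Appendix A.

**Theorem 1.** *Given an LSD bandit with identical arms and a rational $g_0$, deciding whether $g>g_0$ is PSPACE-complete. For some constant $c$, approximating $g$ within $K^{-c}$ is NP-hard. Both statements hold when $\mu$ is nondecreasing on its whole domain, takes only two values on $\mathbb Z^-$, and has values with a polynomially bounded common denominator.*

**Theorem 2.** *The same two statements hold for LSD bandits in which all arms but one are identical, and every reward function is constant on $\mathbb Z^-$ and nondecreasing on $\mathbb Z^+$.*

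**Corollary 1.** *In both classes, computing $\mathrm{OPT}_T$ is NP-hard for $T$ in unary and PSPACE-hard for $T$ in binary. Unless NP = RP, no learner running in time $\mathrm{poly}(K,m,T)$ has regret $\mathrm{poly}(K,m)\,T^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

We reduce from the following *acceptance problem*. The input is a deterministic Turing machine $M$ with a binary tape, a word $w$, and an integer $k$ in unary. The question is whether $M$ accepts $vw$ for some $v\in\{0,1\}^k$, without leaving the squares of its input. We may assume that $M$ has one accepting configuration, which has no successor. This problem is PSPACE-hard for $k=0$, and NP-hard for a suitable fixed polynomial-time $M$. The reduction passes through two intermediate objects.

**Definition 2 (Register game).** A register game consists of integers $n\ge2$ and $0\le\theta\le W$, sets $X,Y\subseteq\{0,\dots,W\}$, and a subset $Y^*\subseteq Y$. There are $n+1$ registers, each holding an element of $X$. A *play* starts from arbitrary contents and visits the registers in a fixed cyclic order. At the start of every visit:

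1. the total of all registers must belong to $Y$;
2. the total of the $n$ registers not being visited must be at least $\theta$.

The visited register may then be overwritten by any element of $X$. The visit is *marked* if the total at its start belongs to $Y^*$.

**Lemma 1.** *From an acceptance instance one can compute in polynomial time a register game, with $n$ and $W$ polynomially bounded, with the following properties.*

*(i) If $M$ accepts some $vw$ in $s$ steps, there is a periodic play with a marked visit, whose period is polynomial in $s$ and the input size.*

*(ii) Otherwise, every play has at most $3n$ marked visits.*

**Definition 3 (Window system).** A window system consists of $n\ge2$ and finite sets $L$ and $H^*\subseteq H$ of nonnegative integers. A word of nonnegative integers is *admissible* if every $n$ consecutive entries have their sum in $L$, and every $n+1$ consecutive entries have their sum in $H$. A window of $n+1$ entries is *marked* if its sum is in $H^*$.

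**Lemma 2.** *From a register game one can compute in time $\mathrm{poly}(n,W)$ a window system with the same $n$, whose elements are $O(n^2W)$, with the following properties.*

*(i) A play of period $p$ with a marked visit gives an admissible word of period $np$ with a marked window.*

*(ii) If every play has at most $3n$ marked visits, then every admissible word has at most $4n$ marked windows.*

**Lemma 3.** *Given a window system, let $K=4n+3$ and $\ell=2+\max(L\cup H)$. One can compute in time $\mathrm{poly}(n,\ell)$ a number $g_0$ and a nondecreasing function $\mu\ge0$ of memory $(K+1)\ell$, with two values on $\mathbb Z^-$. All values of $\mu$ are multiples of $1/(4K)$ bounded by $\mathrm{poly}(n,\ell)$, and the bandit with $K$ copies of $\mu$ has the following properties.*

*(i) If an admissible word of period $p$ has a marked window, then $g\ge g_0+1/(32K\ell p)$.*

*(ii) If every admissible word has at most $4n$ marked windows, then $g\le g_0$.*

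*Proof of Theorem 1.* Compose the three lemmas and divide $\mu$ and $g_0$ by $\max\mu$. Negative instances give $g\le g_0$. Positive instances give $g\ge g_0+\delta$, where $1/\delta$ is polynomial in the input size and the running time of $M$. This proves PSPACE-hardness. For a fixed polynomial-time $M$, all these quantities are polynomial in $K$, which proves the second statement.

For membership, a truncated state has polynomial size. We can guess a simple cycle one step at a time, storing only its starting state, current state, length and total reward. Savitch's theorem concludes. ∎

*Proof of Corollary 1.* By (2), the value $\mathrm{OPT}_T$ separates the two cases once $\delta T>2(K+2)$. Such a $T$ is polynomial for the NP-hard instances, and has polynomially many bits in general.

Now run a learner with regret $R_T$ on an NP-hard instance with noiseless rewards. Choose a polynomial $T$ with $\delta T>2(K+2)+2R_T$. On a positive instance, Markov's inequality shows that the learner earns more than $g_0T+K+2$ with probability at least $1/2$. On a negative instance this is impossible by (2). The reduction for Theorem 2 preserves the gap up to a polynomial factor, so the same arguments apply to that class. ∎

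## 3 THE TRACTABLE CASES

The function in Theorem 1 has a satiation step and a nonconcave recovery curve. We now show that removing either feature gives a closed form.

**Planning.** Let $\hat\mu$ be the least concave nondecreasing function on $[1,\infty)$ that dominates $\mu$ on $\mathbb Z^+$. It is piecewise affine. It equals $\mu$ at $1$ and at its breakpoints, which are integers at most $m$. It is constant from the first maximizer $u^*$ of $\mu$ on $\mathbb Z^+$ onward. Define
$$\psi(\lambda)=\frac{\hat\mu\big((K-1)\lambda\big)+F(\lambda)}{\lambda}.$$

**Theorem 3.** *For identical arms, $g\le\sup_{\lambda\ge1}\psi(\lambda)$. Equality holds if $\mu$ is constant on $\mathbb Z^-$, or if $\mu$ is concave on $\mathbb Z^+$. In both cases one of the following polynomially many policies is optimal.*

- *Constant: pull one arm forever.*
- *Rotation, for $2\le k\le K$ and $k-1\le u\le Km$: let $k$ arms take turns, the $i$-th run having length $\lfloor (i+1)u/(k-1)\rfloor-\lfloor iu/(k-1)\rfloor$.*
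- *Juggling, for $1\le u_1<K-1<u_2\le m$: the arm pulled at time $t$ rests for $u_2$ steps if $t\bmod(u_2-u_1)<K-1-u_1$, and for $u_1$ steps otherwise.*

*Proof.* The constant policy earns $\mu(-m)=\lim_{\lambda\to\infty}\psi(\lambda)$. Any other cyclic policy uses $k\ge2$ arms and has some mean run length $\lambda$. By (1) its mean rest is $(k-1)\lambda$, so by Jensen's inequality it earns at most $\psi(\lambda)$. This proves the upper bound.

In a rotation, every rest equals $u$. The run lengths are $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil$, with mean $\lambda=u/(k-1)$. The average reward is therefore $(\mu(u)+F(\lambda))/\lambda$. Taking $k=K$, we attain $\psi(\lambda)$ whenever $u=(K-1)\lambda$ is an integer with $\hat\mu(u)=\mu(u)$.

The function $\psi$ is monotone wherever its numerator is affine. Its supremum is thus reached at infinity, at $\lambda=1$, or at a breakpoint of the numerator. In the last two cases $(K-1)\lambda$ is an integer at most $Km$.

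If $\mu$ is concave on $\mathbb Z^+$, it is nondecreasing there because it is eventually constant. Hence $\hat\mu=\mu$ on $\mathbb Z^+$, and we are done.

If $\mu$ is constant on $\mathbb Z^-$, then $F$ is affine. All breakpoints come from $\hat\mu$, and rotations attain them. It remains to attain $\psi(1)=\hat\mu(K-1)$. If $K-1\ge u^*$, rotate $u^*+1$ arms with rest $u^*$. If $\hat\mu(K-1)=\mu(K-1)$, rotate all the arms. Otherwise $K-1$ lies strictly inside an affine piece $[u_1,u_2]$ of $\hat\mu$, and we use juggling.

To check that juggling is well defined, let $\phi(t)$ be the prescribed next pull of the arm pulled at time $t$. Modulo $u_2-u_1$, the map $\phi$ translates each residue class onto the class $1+u_1$ further. It is therefore a bijection of $\mathbb Z$. Each orbit crosses each gap between consecutive integers exactly once. The number of orbits is thus the mean of $\phi(t)-t$, namely $1+u_1+(K-1-u_1)=K$.

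Assign one arm to each orbit. The schedule is cyclic, since translation by $u_2-u_1$ permutes the orbits. Its runs have length one and its rests are $u_1$ or $u_2$, with mean $K-1$. It earns $\hat\mu(K-1)$. ∎

**Example 2.** The bound can be strict. Let $K=2$, $\mu(-1)=1$, $\mu(\tau)=0$ for $\tau\le-2$, $\mu(2)=0$, and $\mu(u)=1/2$ for all other $u\ge1$. Then $\psi(2)=3/4$. However, each rest is a run of the other arm, so $g=\max_{\lambda\in\mathbb Z^+}(\mu(\lambda)+F(\lambda))/\lambda=1/2$.

**Estimation.** The list in Theorem 3 depends only on $K$ and $m$, so it can be searched online.

**Corollary 2.** *In the two cases of Theorem 3, a polynomial-time learner that knows $K$, $m$ and $T$ achieves regret $\mathrm{poly}(K,m)\cdot\tilde O(\sqrt T)$ against $\mathrm{OPT}_T$.*

*Proof.* From any state, the mean rewards of a listed policy become periodic after $m$ steps, with period at most $Km$. In phase $j$, play each surviving policy for $4^j$ steps. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$ all empirical averages are within
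$$\epsilon_j=O\big(Km\,4^{-j}+2^{-j}\sqrt{\log(KmT)}\big)$$
of the long-run averages. Discard the policies that are more than $2\epsilon_j$ below the leader. An optimal policy survives, and every survivor is $4\epsilon_j$-optimal. Each survivor therefore loses $O(4^j\epsilon_j)$ in the next phase. Summing over policies and phases and using (2) gives the claim. ∎

In Theorem 1, the position of the satiation step grows with the instance. We leave open the complexity when this position is fixed.

## References

- S. Basu, R. Sen, S. Sanghavi, S. Shakkottai. Blocking bandits. *NeurIPS*, 2019.
- J. Buhler, D. Eisenbud, R. Graham, C. Wright. Juggling drops and descents. *American Mathematical Monthly*, 1994.
- J. Cardinal, E. Demaine, D. Eppstein, R. Hearn, A. Winslow. Reconfiguration of satisfying assignments and subset sums: easy to find, hard to connect. *Theoretical Computer Science*, 2020.
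- L. Cella, N. Cesa-Bianchi. Stochastic bandits with delay-dependent payoffs. *AISTATS*, 2020.
- D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, T. Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.
- A. Foussoul, V. Goyal, O. Papadigenopoulos, A. Zeevi. Last switch dependent bandits with monotone payoff functions. *ICML*, 2023.
- M. Hall. A combinatorial problem on abelian groups. *Proceedings of the AMS*, 1952.
- R. Kleinberg, N. Immorlica. Recharging bandits. *FOCS*, 2018.
- R. Kleinberg, A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.
- Y. Kobayashi, B. Lin, J. Swernofsky. Dense pinwheel packing is strongly NP-complete. arXiv:2609.20075, 2026.
- P. Laforgue, G. Clerici, N. Cesa-Bianchi, R. Gilad-Bachrach. A last switch dependent analysis of satiation and seasonality in bandits. *AISTATS*, 2022.
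- H. Lewis, C. Papadimitriou. Symmetric space-bounded computation. *Theoretical Computer Science*, 1982.
- C. Papadimitriou, J. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 1999.
- C. Pike-Burke, S. Grünewälder. Recovering bandits. *NeurIPS*, 2019.

## A TECHNICAL PROOFS

### A.1 Proof of Lemma 1

**A reversible program.** Take lamps numbered $1,\dots,N$. Lamps 1 and 2 are special, and there is one further lamp for each pair (tape square, symbol).

A *program* is a directed multigraph whose arcs have labels $\pm i$. An arc labelled $+i$ turns on lamp $i$, which must be off. An arc labelled $-i$ turns off lamp $i$, which must be on. An arc may also be followed backwards, with the opposite label. A *position* is a vertex together with the set of lit lamps. Our program has four parts.

1. From a vertex $\mathsf{in}$ starts a path labelled $+3,-3,\dots,+N,-N$, called the *roll call*.
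2. The path continues by lighting one lamp per square. It first treats the $k$ free squares, with two parallel arcs for each, and then writes $w$. It ends at the vertex of part 3 for the initial state and head location.
3. There is a vertex for each pair (state, head location). Each transition that stays on the input squares is a path of two arcs. The first turns off the lamp of the symbol read, and the second turns on the lamp of the symbol written.
4. From the accepting state and head location, a path turns on lamp 1, and then turns off the lamps of the accepting tape and lamp 2. It ends at a vertex $\mathsf{out}$.

If $M$ accepts some $vw$, there is a walk from $(\mathsf{in},\{2\})$ to $(\mathsf{out},\{1\})$ along which some lamp is always lit.

Conversely, take any walk between these positions. At each (state, head location) vertex, exactly one lamp per square is lit, so the position encodes a configuration of $M$. An excursion into parts 1 and 2 returns either to the same configuration or to an initial configuration with tape $vw$ for some $v$. An excursion into part 4 returns to the same configuration.

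Hence some such initial configuration is joined to the accepting one by transitions taken in either direction. Since $M$ is deterministic, a configuration leads to acceptance if and only if its successor does. Thus $M$ accepts some $vw$.

**A control graph.** The *load* is the sum of the numbers of the lit lamps. Define an undirected graph in which each vertex *tolerates* certain loads.

- For each program vertex $z$ and $1\le t\le N^2$, a vertex $(z,t)$ tolerates only $t$.
- For each arc $z\to z'$ with label $d$, and each $t$ with $t,t+d\in[1,N^2]$, a new vertex is adjacent to $(z,t)$ and $(z',t+d)$. It tolerates $t$ and $t+d$.
- A vertex $\star$ is adjacent to $(\mathsf{in},2)$ and $(\mathsf{out},1)$. It tolerates $0$, $1$ and $2$.

**The game.** There are $n+1=N+3$ *roles*: guard, vertex, edge, and one for each lamp. Number the roles, and the vertices and edges of the control graph. A register value has nine digits in base $\beta$. From the most significant, they are:

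- the indicator of the guard role;
- a load digit;
- the four indicators of the roles vertex, edge, lamp 1 and lamp 2;
- the role number;
- a vertex number;
- an edge number.

The set $X$ contains one guard value, one value for each vertex, one for each edge, and two for lamp $i$, with load digit $0$ (off) or $i$ (on). Digits irrelevant to a role are zero. Choose a polynomial $\beta$ larger than $n+1$ times every digit used and larger than $N^2$, so that sums have no carries.

A total belongs to $Y$ if it meets the following conditions:

- its five indicator digits equal 1;
- its role digit is the sum of all role numbers;
- its vertex is an endpoint of its edge and tolerates its load.

It belongs to $Y^*$ if moreover its load is zero. Set $\theta=\beta^7$ and $W=2\beta^8$.

In any play, registers keep their roles, because only one register changes at a time and the total role digit is fixed. Each of the five roles with an indicator occurs exactly once. The other lamps might so far be missing or duplicated. The vertex register can move only along the edge held in the edge register. Finally, the threshold $\theta$ is automatically met when the visited register is not the guard. When the guard is visited, it is met if and only if the load is positive.

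**Proof of (i).** Use each role once, in an order beginning with guard, lamp 1, lamp 2. Simulate the accepting walk, changing one register per round. Each arc takes five changes: edge, vertex, lamp, edge, vertex. Then move to $\star$, turn off lamp 1 and turn on lamp 2 within a single round, and move to $(\mathsf{in},2)$. Repeat. The load is positive at every visit to the guard, and one visit to lamp 2 in each period is marked.

**Proof of (ii).** Call a maximal sequence of consecutive marked visits a *spell*. A visit to the guard is never marked, so a spell has at most $n$ visits. If there are more than $3n$ marked visits, there are two consecutive spells, each preceded and followed by an unmarked visit. We show that $M$ then accepts.

During a spell the vertex is $\star$. The visit just before it turns off lamp 1 or 2, and its last visit turns on lamp 1 or 2. The guard is not visited in between. These two visits are therefore to different registers, and the first is the one that comes earlier after the guard in the cyclic order. So either both spells take the load from 1 to 2, or both take it from 2 to 1.

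Between the spells, the load must make the opposite change without vanishing. At $\star$, load 1 means that only lamp 1 is lit, and load 2 means that only lamp 2 is lit. One overwrite cannot pass between these situations. The vertex register must therefore walk between $(\mathsf{in},2)$ and $(\mathsf{out},1)$ while avoiding $\star$.

This walk crosses every arc of the roll call. Crossing an arc labelled $\pm i$ requires an overwrite that changes the load by exactly $i$, so some register has the role of lamp $i$. All $n+1$ roles are thus present, and each occurs exactly once. The walk is then a valid walk of the program between $(\mathsf{in},\{2\})$ and $(\mathsf{out},\{1\})$. Hence $M$ accepts some $vw$. ∎

### A.2 Proof of Lemma 2

Set $G=(n+2)W$, $b=(n-1)G-\theta$ and $h^\circ=b+G$, so that
$$(n+1)b=(n-1)h^\circ+(b-\theta). \tag{3}$$
Define
$$L=b+X,\qquad H=\{h^\circ\}\cup(b-\theta+Y),\qquad H^*=b-\theta+Y^*.$$
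All these integers are nonnegative, and $h^\circ$ exceeds all the others.

For a word $y$, write $l_t=y_{t+1}+\dots+y_{t+n}$ and $h_t=l_t+y_{t+n+1}$. We have
$$\sum_{j=0}^{n-1}h_{t+j}=\sum_{j=0}^{n}l_{t+j}, \tag{4}$$
because $\sum_{j<n}(h_{t+j}-l_{t+j})=l_{t+n}$. Subtracting two consecutive instances of (4) gives
$$l_{t+n+1}-l_t=h_{t+n}-h_t. \tag{5}$$

**Proof of (ii).** Let $y$ be admissible, and consider the times $t$ for which (4) is defined. At time $t$, let register $(t+j)\bmod(n+1)$ hold $l_{t+j}-b\in X$, for $0\le j\le n$. Let $S_t$ be the total of the registers. Call an index $t$ *active* if $h_t\ne h^\circ$.

Suppose that $k$ of the indices $t,\dots,t+n-1$ are active, and let $S'$ be the sum of the corresponding $k$ elements of $Y$. By (3) and (4),
$$(k-1)(G+\theta)=S'-S_t.$$
The right side has absolute value at most $(n+1)W<G$. Hence $k=1$ and $S_t=S'\in Y$. Active indices are therefore exactly $n$ apart, and at an active time $h_t=b-\theta+S_t$.

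From time $t$ to $t+1$, only register $t\bmod(n+1)$ can change. By (5), it can change only if $t$ is active. Since $n\equiv-1\pmod{n+1}$, the active times visit the registers in cyclic order. At such a time, the inequality $h_t-l_t=y_{t+n+1}\ge0$ reads $S_t-(l_t-b)\ge\theta$.

The active times thus form a play. Apart from the last $n-1$ windows of the word, every marked window is a marked visit. This gives at most $4n$ marked windows.

**Proof of (i).** Number the registers so that the $r$-th visit, placed at time $rn$, is to register $rn\bmod(n+1)$. Contents at time $t$ are taken before any overwrite at that time, and $S_t$ is their total. Define $l_t$ as $b$ plus the content of register $t\bmod(n+1)$ at time $t$. Define $h_t=b-\theta+S_t$ if $n$ divides $t$, and $h_t=h^\circ$ otherwise.

For $0\le j\le n$, register $t+j$ is not visited during $[t,t+j)$. The right side of (4) is therefore $(n+1)b+S_t$. So is the left side, by (3) and because the total does not change before the next visit.

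Set $y_{t+n+1}=h_t-l_t$. This is nonnegative, by the threshold rule if $n$ divides $t$, and because $G\ge W$ otherwise. Equation (4) gives $y_{t+n+1}+\dots+y_{t+2n}=l_{t+n}$. The window sums of $y$ are therefore the $l_t$ and $h_t$ just defined. The word is admissible, has period $np$, and has a marked window. ∎

### A.3 Proof of Lemma 3

Let $a=2n$, so that $K=2a+3$, and let $m=(K+1)\ell$. Write a rest as $u=\nu(u)\ell+r(u)$ with $0\le r(u)<\ell$. Call it:

- *long* if $\nu(u)=K$ and $r(u)\in H$, and *marked* if moreover $r(u)\in H^*$;
- *short* if $\nu(u)=K-2$ and $r(u)\in L$;
- *irregular* otherwise.

Let $\omega(u)$ equal $a\,r(u)$, $-(a+2)\,r(u)$ and $0$ in these three cases. Set
$$C=(K+1)(2K^2\ell+1),\qquad Q=5K(C+1),\qquad P=(2K+1)Q,$$
$$\rho(u)=\omega(u)+\frac{\mathbb I\{u\text{ marked}\}}{4K}-Q\big(\nu(u)-K+1\big)-P\big(1+\nu(u)\big)\,\mathbb I\{u\text{ irregular}\}.$$
With $\Lambda=P\ell+2\max_{u\le m}|\rho(u)|$, define $g_0=\Lambda(K-1)$ and
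$$\mu(-j)=P\,\mathbb I\{j<\ell\}\quad(j\ge1),\qquad \mu(u)=\Lambda u+\rho(u)-P(\ell-1)\quad(1\le u\le m),$$
with $\mu(u)=\mu(m)$ for $u>m$. The choice of $\Lambda$ makes $\mu$ nondecreasing.

All rests $u\ge m$ are irregular and $\Lambda\ge P+Q$, so $\mu(u)\le\Lambda u+\rho(u)-P(\ell-1)$ also holds for $u>m$. Since $F(\lambda)=P(\min\{\lambda,\ell\}-1)$, we obtain
$$F(\lambda)+\mu(u)\le\Lambda u+\rho(u)-P\,\mathbb I\{\lambda<\ell\}, \tag{6}$$
with equality if $\lambda\ge\ell$ and $u\le m$.

**Proof of (i).** Let $y$ be the given word, and let $x=(\dots,y_1,0,y_2,0,\dots)$. The windows of $x$ of length $a$ have sums in $L$, and those of length $a+2$ have sums in $H$.

Split the arms into teams of sizes $a+2$ and $a+1$. The teams play runs alternately, and within each team the arms take turns. Runs of the first team have length $\ell$. Successive runs of the second team have lengths $\ell+x_t$.

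A rest of the first team covers $K$ runs, of which $a+2$ belong to the second team, so it is long. A rest of the second team covers $K-2$ runs, of which $a$ belong to the second team, so it is short.

The run lengths and rests repeat every $4p$ runs, which take at most $8p\ell$ steps. Over these runs the terms in $Q$ cancel. The terms $\omega$ also cancel, since each $x_t$ has coefficient $a(a+2)-(a+2)a=0$. At least one rest is marked. By (1) and (6), the average reward is at least $g_0+1/(32K\ell p)$.

**Proof of (ii).** The constant policy earns $0$ in the long run. A cyclic policy using between $2$ and $K-1$ arms earns at most $\Lambda(K-2)+\max_{u\le m}|\rho(u)|\le g_0$, by (1) and (6).

Consider a cyclic policy using all $K$ arms. Index its runs by $\mathbb Z$, and take all sums and counts over one period. Let $\mathcal E$ be the total reward minus $g_0$ times the period. We must show that $\mathcal E\le0$.

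*Step 1: defects are costly.* Let $\nu_i=\nu(u_i)$, and let $j_i$ be the number of runs covered by the rest of run $i$. Define
$$D_0=\#\{i:\lambda_i<\ell\}+\sum_{u_i\text{ irregular}}(1+\nu_i),\qquad \Delta=\sum_i|\nu_i-j_i|,\qquad D_1=D_0+\Delta.$$
Call run $i$ *defective* if $\lambda_i<\ell$, if $u_i$ is irregular, or if $j_i\ne\nu_i$. At most $D_1$ runs are defective.

Every run lies in exactly $K-1$ rests, so the mean of $j_i$ is $K-1$. Moreover, $j_i-\nu_i$ is at most the number of runs shorter than $\ell$ within rest $i$. Thus $\sum_i(j_i-\nu_i)^+\le KD_0$, and
$$\sum_i(\nu_i-K+1)=\sum_i(\nu_i-j_i)\ge\Delta-2KD_0. \tag{7}$$
Let $\mathcal M$ be the number of marked rests. By (1), (6), (7) and the choice of $P$,
$$\mathcal E\le\sum_i\omega(u_i)+\frac{\mathcal M}{4K}-QD_1. \tag{8}$$

*Step 2: long and short rests nearly alternate.* Give run $i$ the sign $s_i=1$, $-1$ or $0$ according as its rest is long, short or irregular. Let $N_+$ count the indices with $s_i=s_{i+1}=1$, and $N_-$ those with $s_i=s_{i+1}=-1$.

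Suppose that $s_i=s_{i+1}=1$ and none of the runs $i,\dots,i+K$ is defective. The rests of the first two cover $K$ runs each, and those of the others cover at least $K-2$. None of these arms then returns before run $i+K+1$. This requires $K+1$ distinct arms, which is impossible. Hence $N_+\le(K+1)D_1$.

Removing the irregular terms from (7) gives $\sum_is_i\ge-(2K+1)D_0$. On the other hand,
$$\sum_is_i=\tfrac12\sum_i(s_i+s_{i+1})\le N_+-N_-+D_0.$$
Hence $N_-\le3(K+1)D_1$. Call run $i$ a *fault* if it is defective or if $s_i=s_{i+1}$. The number $D$ of faults satisfies
$$D\le(4K+5)D_1\le5KD_1. \tag{9}$$

*Step 3: positive runs should have length $\ell$.* Define the *slack* $x_i=\min\{\ell,(\lambda_i-\ell)^+\}$. Call run $i$ *stretched* if $s_i=1$ and $x_i>0$, and let $D'$ count the stretched runs. Put
$$\tilde\omega_i=\begin{cases}a\,(x_{i+1}+\dots+x_{i+K})&\text{if }s_i=1,\\ -(a+2)(x_{i+1}+\dots+x_{i+K-2})&\text{if }s_i=-1,\\ 0&\text{if }s_i=0.\end{cases}$$
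If there is no fault among $i,\dots,i+K$, then $r(u_i)$ is the total slack within rest $i$, so $\omega(u_i)=\tilde\omega_i$. For the remaining indices, of which there are at most $(K+1)D$, the two numbers differ by at most $K^2\ell$.

Write $\sum_i\tilde\omega_i=\sum_t\kappa_tx_t$, where
$$\kappa_t=a\,\#\{i\in[t-K,t-1]:s_i=1\}-(a+2)\,\#\{i\in[t-K+2,t-1]:s_i=-1\}.$$
If there is no fault among $t-K,\dots,t$, the signs alternate there. Then
$$\kappa_t=\begin{cases}a(a+2)-(a+2)a=0&\text{if }s_t=-1,\\ a(a+1)-(a+2)(a+1)\le-1&\text{if }s_t=1.\end{cases}$$
At most $(K+1)D$ indices $t$ remain, and each has $\kappa_tx_t\le K^2\ell$. Altogether,
$$\sum_i\omega(u_i)\le-D'+(K+1)(2K^2\ell+1)D=-D'+CD. \tag{10}$$

*Step 4: marked rests are rare.* Let $I$ be a finite interval of runs with no fault and no stretched run. In $I$ the signs alternate and the positive runs have length $\ell$. Form a word from the slacks of the negative runs of $I$, omitting the first and the last.

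In this word, the sum of any $a$ consecutive entries is $r(u_i)$ for the preceding negative run $i$, so it lies in $L$. The sum of any $a+2$ consecutive entries is $r(u_i)$ for the preceding positive run $i$, so it lies in $H$. All but at most $(K+5)/2\le K$ positive runs of $I$ arise in this way.

Add up the entries in consecutive pairs, in each of the two possible alignments. This gives two admissible words, and every window of length $a+2$ becomes a window of length $n+1$ in one of them. By hypothesis, at most $8n+K\le3K$ runs of $I$ have a marked rest.

If $D+D'=0$, this bound holds for arbitrarily long intervals, so $\mathcal M=0$ by periodicity. Otherwise, deleting the faults and the stretched runs leaves at most $D+D'$ such intervals per period. In both cases
$$\mathcal M\le(3K+1)(D+D')\le4K(D+D'). \tag{11}$$

Combining (8)–(11) gives $\mathcal E\le(C+1)D-QD_1\le0$. ∎

### A.4 Proof of Theorem 2

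Membership in PSPACE is proved as before. For hardness, take $\mu$ from Lemma 3, with optimal average reward $g$. Let $Z=\max\mu$ and $B=2(m+1)Z$. Note that $0\le F\le mZ$, and that $F$ is nondecreasing and constant from $m$ onward.

The new instance has $K$ *ordinary* arms with reward function $\mu'$, and one *extra* arm with reward function $\mu_0$. For $\tau<0$ and $u\ge1$, set
$$\mu'(\tau)=0,\qquad\mu'(1)=-2B,\qquad\mu'(u+1)=\mu(u)-B,$$
$$\mu_0(\tau)=-B,\qquad\mu_0(u)=F(u+1)+B.$$
Both functions are constant on $\mathbb Z^-$ and nondecreasing on $\mathbb Z^+$.

Take a cyclic policy of the old instance that uses at least two arms and whose runs all have length at least 2, such as the one in Lemma 3(i). Give the last pull of every run to the extra arm. A run of length $\lambda$ with rest $u$ now contributes $\mu_0(\lambda-1)+\mu'(u+1)=F(\lambda)+\mu(u)$. The average reward is unchanged.

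Conversely, we show that no cyclic policy of the new instance earns more than $g$. Constant policies earn at most $0\le g$. For any other policy, let $E$ be the number of the following events in one period:

1. an ordinary run is directly followed by another ordinary run;
2. the extra arm is pulled in a negative state;
3. an ordinary arm rests for exactly one step.

The number of extra runs is the number of ordinary runs minus the number of events of the first kind. The multiples of $B$ in the total reward therefore sum to $-BE$.

Credit the remaining terms to the ordinary runs. A run with rest $u\ge2$ receives $\mu(u-1)$. A run directly followed by an extra run also receives the term $F(\cdot)$ of that extra run. Each credit is at most $(m+1)Z$.

Call an ordinary run *clean* if it is directly preceded and followed by extra runs of length one, and its arm rests at least two steps before and after it. Each of the $E$ events spoils at most two runs, so at most $2E$ ordinary runs are not clean.

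Replace every pull of the extra arm by a pull of the most recent ordinary arm. This gives a cyclic policy of the old instance. A clean run becomes one step longer and its rest one step shorter, so its contribution to (1) equals its credit. All other contributions are nonnegative. The new policy thus earns at most the old one plus
$$2E(m+1)Z-BE=0.$$

Both conclusions of Lemma 3 therefore hold for the new instance. A common affine rescaling puts the rewards in $[0,1]$, and the proof of Theorem 1 applies. ∎
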